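# Optimal Direction Distributions for Scalar Communication in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed optimization with scalar communication, agents share a random direction and transmit only the projections of their states onto it. All isotropic fixed-norm direction distributions have the same encoding variance and the same known guarantee, and simulations have suggested that none dominates. We ask whether some distribution is best on every problem. For quadratic costs in dimension $d$ and refresh intervals of order $1/d$, the answer in mean square is yes. Up to a loss that vanishes with $d$, spherical and Rademacher directions attain every dimension-free rate that any such distribution guarantees, even one tailored to the network and the costs. A sequence of distributions has this property if and only if one fourth-moment coefficient tends to zero. Sparse sign vectors with a growing number of nonzero entries qualify, whereas coordinate directions are the worst choice for separable costs. For almost-sure rates the order can reverse: in distributed averaging, orthonormal bases are the only optimal choice, and every mean-square optimal sequence is asymptotically the worst.

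## I. Introduction

Consider $N$ agents that seek to solve

$$\min_{z\in\mathbb R^d}\ \sum\nolimits_{i=1}^N f^i(z),\tag{1}$$

where agent $i$ knows only $f^i$ and communicates only with its neighbors. For large $d$, a message may be too short to hold a state vector. Rostami and Kia [1] therefore modify the flow of [2] so that each agent transmits one inner product of its state with a shared random direction. They prove exponential convergence when the direction is redrawn at intervals of order $1/d$.

This leaves the designer to choose the distribution of the direction, which we call the *encoder*. The analysis in [1] does not distinguish among fixed-norm encoders. In its simulations, Rademacher directions win on one data set and coordinate directions on another, and the authors conclude that neither dominates. They also observe that coordinate directions can have the smaller median error together with the larger mean-square error.

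We ask: *is there an encoder, chosen without knowledge of the problem, that is as fast on every problem as the best encoder for that problem?* Minimizing a worst-case bound does not answer this, since actual rates must be compared instance by instance.

*Related Work:* Scalar projections along persistently exciting directions were used for consensus and linear equations in [3] and for primal-dual flows in [4]. Shared random sketches also appear in server-based methods [5], [6], and one-step variances of shared and independent directions are compared in [7]. For other algorithms, optimal perturbation distributions for stochastic approximation are studied in [8], and sharp rates for Gaussian and sparse sketch-and-project methods in [9]. The exact second-moment recursion of randomized Kaczmarz iterations, and the gap between their mean-square and typical rates, are analyzed in [10]. Thresholds governed by an average over a spectrum are familiar from high-dimensional stochastic gradient descent [11]. To our knowledge, no instance-wise optimality result for scalar encoders has been obtained.

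Our proof combines the loop-gain operator of stochastic stability theory [12] with reciprocity of linear systems [13]. The resulting comparison is a matrix analogue of Karlin's principle that mixing reduces growth in population models [14].

*Contributions:* We attach to each encoder a mixing coefficient $\sigma\in[2/(d+2),1]$ and prove four results.

- An encoder with small $\sigma$ nearly attains every rate guaranteed by any other encoder (Theorem III.1). The Hessians may differ across agents and need not commute, and the bound does not depend on the network.
- Small $\sigma$ is necessary. If $\sigma$ stays away from zero, the encoder diverges on a two-agent problem on which spherical directions converge (Theorem III.2).
- If the strong convexity constant exceeds one, the loss is $O(\sigma)$, and spherical directions are exactly minimax optimal for every dimension and refresh interval (Theorem III.3).
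- In distributed averaging, small $\sigma$ forces nearly the worst almost-sure rate, and only orthonormal bases attain the best one (Theorem III.4).

## II. Problem Formulation and Baseline Algorithm

Let $N,d\ge2$. The graph is connected and undirected, with weights $a_{ij}$ and Laplacian $L$, whose eigenvalues are $0<\lambda_2\le\dots\le\lambda_N$.

**Assumption 1.** Each $f^i$ is quadratic, with Hessian $H_i$ satisfying $m_fI\preceq H_i\preceq\ell_fI$ and $m_f>0$.

An *encoder* is the law $\nu$ of a random unit vector $u\in\mathbb R^d$ with $\mathbb E[uu^\top]=I/d$. The directions of [1] are $\sqrt d\,u$. Independent samples $u_k$ are held on $[t_k,t_{k+1})$, where $t_k=k\tau$, and the agents run

$$\begin{aligned}\dot v^i&=\alpha\beta d\sum\nolimits_j a_{ij}u_ku_k^\top(x^i-x^j),\\ \dot x^i&=-\alpha\nabla f^i(x^i)-\beta d\sum\nolimits_j a_{ij}u_ku_k^\top(x^i-x^j)-v^i,\end{aligned}\tag{2}$$

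with $\sum_iv^i(0)=0$. Replacing $(t,v,L)$ by $(\alpha t,v/\alpha,\beta L/\alpha)$ reduces to $\alpha=\beta=1$, which we assume. We write $\tau=\rho/d$, where $\rho>0$ is arbitrary.

Let $z^\star$ solve (1). Stack the errors $x^i-z^\star$ and $v^i+\nabla f^i(z^\star)$ into $\zeta=(\tilde x,\tilde v)$, which evolves in the subspace $\mathcal X=\{\sum_i\tilde v^i=0\}$. With $H=\operatorname{diag}(H_1,\dots,H_N)$, we have $\dot\zeta=A_{u_k}\zeta$, where

$$A_u=A_0-dB_0(L\otimes uu^\top)C_0,\quad A_0=\begin{bmatrix}-H&-I\\0&0\end{bmatrix},\quad B_0=\begin{bmatrix}I\\-I\end{bmatrix},\quad C_0=\begin{bmatrix}I&0\end{bmatrix}.$$

An encoder has an *$(M,\gamma)$ guarantee* on a given problem if

$$\mathbb E\|\zeta(t_k)\|^2\le Me^{-\gamma t_k}\|\zeta(0)\|^2\quad\text{for all }k\ge0,\ \zeta(0)\in\mathcal X.\tag{3}$$

**Theorem II.1** (see [1, Theorem III.1]). *There are $M,\gamma>0$ independent of $d$, and a threshold $\bar\tau_d$ of order $1/d$, such that every encoder has an $(M,\gamma)$ guarantee whenever $\tau\le\bar\tau_d$.*

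To compare encoders, let $\Phi_u=e^{\tau A_u}$ on $\mathcal X$. Second moments evolve by $\mathcal T_\nu(X)=\mathbb E[\Phi_uX\Phi_u^\top]$, whose spectral radius we denote by $r(\nu)$. The exact mean-square and almost-sure rates are

$$\Gamma(\nu)=-\frac{\log r(\nu)}\tau,\qquad \Lambda(\nu)=-\lim_{k\to\infty}\frac1{t_k}\log\|\Phi_{u_{k-1}}\cdots\Phi_{u_0}\|^2 .$$

The limit exists and is almost surely constant by the subadditive ergodic theorem. The rate $\Gamma(\nu)$ is the supremum of all $\gamma$ for which (3) holds with some $M$, and $\Gamma\le\Lambda$ by Jensen's inequality.

*Notation.* Calligraphic operators act on symmetric matrices, and $\mathcal I$ is the identity. Such an operator is *positive* if it preserves the positive semidefinite cone. Its spectral radius is then an eigenvalue [15, Ch. 1]. Adjoints and the order $\preceq$ between operators refer to the Frobenius inner product. The operator norms induced by the trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. The letter $c$ denotes positive constants depending only on $\rho$ and $\ell_f$.

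## III. Optimal Encoders

### A. The Mixing Coefficient

Define

$$\sigma(\nu)=\max\big\{d\,\mathbb E(u^\top Xu)^2:\ X=X^\top,\ \operatorname{tr}X=0,\ \|X\|_F=1\big\}.\tag{4}$$

This is the largest eigenvalue, on traceless matrices, of the map $X\mapsto d\,\mathbb E[(u^\top Xu)uu^\top]$. That map is self-adjoint and positive semidefinite, fixes $I$, annihilates skew-symmetric matrices, and has trace $d$. The traceless symmetric matrices have dimension $(d-1)(d+2)/2$, and $(u^\top Xu)^2\le u^\top X^2u$. Hence

$$\frac1d\le\frac2{d+2}\le\sigma(\nu)\le1.\tag{5}$$

Computing fourth moments gives the following values.

| Encoder | Image of a symmetric $X$ | $\sigma$ |
|---|---|---|
| spherical | $((\operatorname{tr}X)I+2X)/(d+2)$ | $2/(d+2)$ |
| Rademacher | $((\operatorname{tr}X)I+2X-2\operatorname{Diag}X)/d$ | $2/d$ |
| coordinate | $\operatorname{Diag}X$ | $1$ |

If $u$ has independent entries $\pm p^{-1/2}$ on a uniformly random support of size $p$, the eigenvalues on traceless diagonal and on off-diagonal matrices are $\frac{d-p}{p(d-1)}$ and $\frac{2(p-1)}{p(d-1)}$. For this sparse encoder, $\sigma\le\max\{1/p,2/d\}$.

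Put $\Pi=I_N\otimes uu^\top$ and $\mathcal S_\nu(Y)=d\,\mathbb E[\Pi Y\Pi]$. This operator applies the map above to each $d\times d$ block of $Y$. Let $\mathcal S_0$ replace each block $X$ by $(\operatorname{tr}X/d)I$. It is a positive operator and an orthogonal projection, and

$$\mathcal S_\nu^{1/2}\mathcal S_0=\mathcal S_0,\qquad \mathcal S_0\preceq\mathcal S_\nu\preceq\mathcal S_0+\sigma(\nu)(\mathcal I-\mathcal S_0)\preceq\mathcal I.\tag{6}$$

We regard $\mathcal S_0$ as perfect mixing. Below, a subscript $0$ in place of $\nu$ means that $\mathcal S_0$ replaces $\mathcal S_\nu$.

### B. A Self-Adjoint Loop Gain

Define

$$\Theta=(I_N-e^{-\rho L})\otimes I_d,\quad B=B_0\Theta^{1/2},\quad C=\Theta^{1/2}C_0,\quad \bar A=A_0-BC/\rho .$$

The subspace $\mathcal X$ is invariant under $\bar A$ and contains the range of $B$, so we restrict to it. Set

$$\mathcal A(X)=\bar AX+X\bar A^\top,\quad \mathcal B(Y)=\rho^{-1}BYB^\top,\quad \mathcal C(X)=CXC^\top,\quad \mathcal G_\nu=\mathcal A+\mathcal B\mathcal S_\nu\mathcal C .$$

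Since $0\preceq\Theta\preceq I$, these operators have norm at most $c$ on every network. Lemmas A.1 and A.2 in the Appendix give, for every encoder,

$$\|\mathcal T_\nu-\mathcal I-\tau\mathcal G_\nu\|_{j}\le c\tau^2\ \ (j=1,2),\qquad r(\nu)\ge\tfrac12,\qquad|\Gamma(\nu)|\le c.\tag{7}$$

The generator $\mathcal G_\nu$ is not self-adjoint, so (6) does not order its eigenvalues directly. However, the flow has a symmetry that does not depend on the direction. On $\mathbb R^{2Nd}$, let

$$J=\begin{bmatrix}I&-I\\-I&H\end{bmatrix},\qquad\text{so that}\qquad A_0J=\begin{bmatrix}I-H&0\\0&0\end{bmatrix},\quad JC_0^\top=B_0.\tag{8}$$

Then $A_uJ$ and $\bar AJ$ are symmetric, and $B=JC^\top$. Consequently the impulse response $G(t)=Ce^{t\bar A}B$ is a symmetric matrix.

For real $s$ greater than twice the spectral abscissa of $\bar A$ on $\mathcal X$, let $\mathcal R_s=(s-\mathcal A)^{-1}$ and $\mathcal K_s=\mathcal C\mathcal R_s\mathcal B$. Both

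$$\mathcal K_s(Y)=\frac1\rho\int_0^\infty e^{-st}G(t)YG(t)\,dt\qquad\text{and}\qquad\mathcal M_\nu(s)=\mathcal S_\nu^{1/2}\mathcal K_s\mathcal S_\nu^{1/2}\tag{9}$$

are self-adjoint. We call $\mathcal M_\nu$ the *loop gain*. By the matrix inversion lemma, $s-\mathcal G_\nu$ is invertible exactly when $\mathcal I-\mathcal M_\nu(s)$ is, and then

$$(s-\mathcal G_\nu)^{-1}=\mathcal R_s+\mathcal R_s\mathcal B\mathcal S_\nu^{1/2}\big(\mathcal I-\mathcal M_\nu(s)\big)^{-1}\mathcal S_\nu^{1/2}\mathcal C\mathcal R_s.\tag{10}$$

By (6), the perfectly mixed loop gain is a compression of every other one:

$$\mathcal M_0(s)=\mathcal S_0\,\mathcal M_\nu(s)\,\mathcal S_0.\tag{11}$$

### C. Mixing Is Sufficient

**Theorem III.1.** *Let Assumption 1 hold, and suppose that some encoder $\nu$ has an $(M,\gamma)$ guarantee on a given problem. On the same problem:*

*(a) Every encoder $\nu'$ satisfies*
$$\Gamma(\nu')\ge\gamma-c\,\big(M^2\sigma(\nu')\big)^{1/3}.$$

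*(b) If all $H_i$ are diagonal and $\nu$ is the coordinate encoder, then every encoder $\nu'$ satisfies*
$$\Gamma(\nu')\ge\gamma-c\,(M^2/d)^{1/3}.$$

*Proof.* Let $\omega=\sigma(\nu')$ in case (a) and $\omega=1/d$ in case (b). Then $\omega\ge1/d$ by (5). Put $\varepsilon=(c_1M^2\omega)^{1/3}$, where $c_1\ge1$ will depend only on $\rho$ and $\ell_f$. Since $\gamma\le\Gamma(\nu)$, the claim follows from (7) if $\varepsilon>1$ or $\gamma<-c$. We may thus assume $\varepsilon\le1$ and $|\gamma|\le c$. As $M\ge1$, we then have $M/d\le\varepsilon$.

*Step 1: the loop gain of $\nu$ is below one.* The guarantee says that $\|\mathcal T_\nu^k\|_1\le Me^{-\gamma t_k}$, and (7) gives $\|e^{\tau\mathcal G_\nu}-\mathcal T_\nu\|_1\le c\tau^2$. Expanding the $k$th power,

$$\|e^{t_k\mathcal G_\nu}\|_1\le M(e^{-\gamma\tau}+cM\tau^2)^k .$$

Hence $\|e^{t\mathcal G_\nu}\|_1\le cMe^{-\gamma_1t}$ for all $t\ge0$, where $\gamma_1=\gamma-cM/d$.

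The operators $e^{t\mathcal A}$ and $\mathcal B\mathcal S_\nu\mathcal C$ are positive. Variation of constants therefore gives $e^{t\mathcal A}X\preceq e^{t\mathcal G_\nu}X$ for $X\succeq0$, and so

$$\|e^{t\bar A}\|^2\le cMe^{-\gamma_1t},\qquad\|\mathcal R_s\|_2\le\frac{cM}{s+\gamma_1}\quad(s>-\gamma_1).\tag{12}$$

For $s>-\gamma_1$ the operator $s-\mathcal G_\nu$ is invertible, so $1$ is not an eigenvalue of $\mathcal M_\nu(s)$. The largest eigenvalue is continuous in $s$ and tends to zero as $s\to\infty$. Thus $\lambda_{\max}(\mathcal M_\nu(s))<1$ for all $s>-\gamma_1$.

*Step 2: comparison.* Let $\mu(s)$ be the largest eigenvalue of $\mathcal M_0(s)$ in case (a), and of $\mathcal K_s$ in case (b). Both operators are self-adjoint and positive. Any such operator $\mathcal P$ satisfies $\langle Y,\mathcal PY\rangle\le\langle|Y|,\mathcal P|Y|\rangle$, so its Rayleigh quotient is maximized at some $Y\succeq0$. For $Y\succeq0$, (9) writes this quotient as the Laplace transform of a nonnegative function. Hence $\mu$ is convex and nonincreasing.

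We claim that $\mu(s)<1$ for $s>-\gamma_1$. In case (a) this follows from Step 1 and (11).

In case (b), $\mathcal S_\nu(Y)=\sum_j\Pi_jY\Pi_j$ with $\Pi_j=I_N\otimes e_je_j^\top$. This is an orthogonal projection, and it commutes with $\mathcal K_s$ because $G(t)$ commutes with every $\Pi_j$. Let $Y\succeq0$ be a top eigenvector of $\mathcal K_s$. Then $\mathcal S_\nu Y$ has the same positive trace and is an eigenvector of $\mathcal M_\nu(s)$ with eigenvalue $\mu(s)$. Step 1 again proves the claim.

Since $\|\bar A\|\le c$, there is $s_1\le c$ with $s_1+\gamma_1\ge1$ and $\mu(s_1)\le\frac12$. Convexity and monotonicity yield

$$\mu(s)\le1-\varepsilon/c\qquad\text{for }s\ge-\gamma_1+\varepsilon.\tag{13}$$

*Step 3: return to the flow.* Let $\mathcal G=\mathcal G_0$ in case (a) and $\mathcal G=\mathcal G_{\nu'}$ in case (b). The corresponding loop gain is at most $\mu(s)\mathcal I$. In case (b) this uses $\mathcal S_{\nu'}\preceq\mathcal I$. From (10), (12) and (13),

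$$\|(s-\mathcal G)^{-1}\|_2\le cM^2\varepsilon^{-3}\qquad\text{for }s\ge-\gamma_1+\varepsilon .$$

By (6) and (7), $\|(\mathcal T_{\nu'}-\mathcal I)/\tau-\mathcal G\|_2\le c\omega$. Choose $c_1$ so that the product of these two bounds is less than one. Then $(\mathcal T_{\nu'}-\mathcal I)/\tau$ has no real eigenvalue $s\ge-\gamma_1+\varepsilon$. Because $\mathcal T_{\nu'}$ is positive, $(r(\nu')-1)/\tau$ is a real eigenvalue. Therefore

$$\Gamma(\nu')\ge\frac{1-r(\nu')}\tau>\gamma_1-\varepsilon\ge\gamma-c\varepsilon.\qquad\blacksquare$$

**Remark III.1** (Role of the prefactor). The competing encoder may depend on the whole problem, but its prefactor $M$ enters the loss. For spherical or Rademacher $\nu'$, the loss vanishes whenever $M=o(\sqrt d)$. This covers dimension-free guarantees such as Theorem II.1.

In case (b), the prefactor is controlled automatically when $N$ is fixed. The coordinates decouple into systems of dimension $2N-1$. Schur triangularization of their second-moment operators, together with (7), gives (3) for $\gamma=\Gamma(\nu)-\eta$ with $M$ depending only on $N,\eta,\rho,\ell_f$. Thus $\Gamma(\nu')\ge\Gamma(\text{coordinate})-o(1)$ as $d\to\infty$, uniformly over encoders and separable costs.

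**Remark III.2** (Sampled messages). Suppose that each scalar is sent only once, at time $t_k$, and then held. With $\Theta=\rho L\otimes I_d$, the one-interval map becomes
$$\Phi_u=e^{\tau A_0}-\Big(\frac1\tau\int_0^\tau e^{tA_0}dt\Big)B\Pi C.$$
This has the form (A.2), so (7) and Theorem III.1 hold by the same proofs, with $c$ depending also on $\lambda_N$.

**Remark III.3** (Nonquadratic costs). Let the costs be strongly convex with Lipschitz gradients, and twice differentiable at $z^\star$. Take $H_i=\nabla^2f^i(z^\star)$. The one-interval map is $\Phi_u\zeta+o(\|\zeta\|)$ uniformly in $u$, so a guarantee (3) passes to the linearization.

For any $r'>r(\nu')$, there is a positive definite quadratic form $V$ with $\mathbb E[V(\zeta(t_{k+1}))\mid\zeta(t_k)]\le r'V(\zeta(t_k))$ in a ball around zero. Started at any refresh and stopped on leaving the ball, $(r')^{-k}V(\zeta(t_k))$ is a nonnegative supermartingale, hence almost surely bounded. So under $\nu'$, almost every convergent trajectory attains the rate bound of Theorem III.1(a).

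### D. Why Mixing Is Necessary

Suppose that all agents have the same Hessian $H_0$, with eigenvalues $h_1,\dots,h_d$. The flow then splits along the eigenvectors of $L$. The average error decays deterministically through $e^{-tH_0}$. Each eigenvalue $\lambda>0$ gives a *mode* on $\mathbb R^{2d}$, obtained by replacing $(H,L)$ with $(H_0,\lambda)$ in the formulas above.

Lemma A.3 shows that, in the eigenbasis of $H_0$, the operator $\mathcal K_s$ of a mode at $s=0$ multiplies the $j$th entry of a diagonal matrix by

$$\phi_j=\frac{\theta(1+\kappa)}{2(h_j+\kappa)},\qquad\theta=1-e^{-\rho\lambda},\quad\kappa=\theta/\rho.\tag{14}$$

It also gives two tests for large $d$. Spherical directions converge if the mean $\bar\phi=\frac1d\sum_j\phi_j$ is below one by a fixed margin. An encoder $\nu$ diverges if $\lambda_{\max}(\mathcal M_\nu(0))$ exceeds one by a fixed margin.

**Theorem III.2.** *Let $0<\delta\le1$ and $\rho=32/\delta$. There are $d_0,M,\gamma>0$, depending only on $\delta$, with the following property. For every $d\ge d_0$ and every encoder $\nu$ with $\sigma(\nu)\ge\delta$, there is a two-agent problem with $m_f=\delta/32$ and $\ell_f=3$ on which $\Gamma(\nu)<0$, while spherical directions have an $(M,\gamma)$ guarantee.*

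*Proof.* Join the two agents by an edge of weight $\frac12$, so that $\lambda=1$. Write $\sigma=\sigma(\nu)$, and let $X$ attain (4). Then $\mathcal S_\nu X=\sigma X$, and the eigenvalues $\xi_j$ of $X$ satisfy $\sum\xi_j=0$ and $\sum\xi_j^2=1$.

We take $H_0$ diagonal in an eigenbasis of $X$. Any values $\phi_j\in[\frac14,\frac4\delta]$ can be realized in (14), because
$$h_j=\frac{\theta(1+\kappa)}{2\phi_j}-\kappa\in[\delta/32,\,3].$$
The compression of $\mathcal M_\nu(0)$ to the orthonormal pair $I/\sqrt d,\ X$ is

$$\begin{bmatrix}\bar\phi&b\\ b&\sigma\sum_j\phi_j\xi_j^2\end{bmatrix},\qquad b=\sqrt{\sigma/d}\,\sum\nolimits_j\phi_j\xi_j.\tag{15}$$

Let $D=\{j:d\xi_j^2>16/\delta\}$, so that $|D|\le\delta d/16$.

*Case 1: $\sum_{j\in D}\xi_j^2\ge\frac12$.* Set $\phi_j=4/\delta$ on $D$ and $\phi_j=\frac12$ elsewhere. Then $\bar\phi\le\frac34$, while the lower right entry of (15) is at least $2$.

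*Case 2: $\sum_{j\notin D}\xi_j^2>\frac12$.* Outside $D$ we have $|\xi_j|\le4/\sqrt{d\delta}$, so $\sum_j|\xi_j|\ge\sqrt{d\delta}/8$. The positive $\xi_j$ therefore sum to at least $\sqrt{d\delta}/16$. Let $\pi$ be the fraction of indices with $\xi_j>0$, and set

$$\phi_j=1-\frac{\delta^2}{2048}+\frac12\big(\mathbf 1_{\{\xi_j>0\}}-\pi\big)\in\big[\tfrac14,\tfrac32\big].$$

Then $\bar\phi=1-\delta^2/2048$ and $b\ge\delta/32$, so $b^2\ge2(1-\bar\phi)$. The largest eigenvalue of (15) is at least the positive root of $y(y-\bar\phi)=2(1-\bar\phi)$, which exceeds one.

In both cases $\bar\phi\le1-\eta$ and $\lambda_{\max}(\mathcal M_\nu(0))\ge1+\eta$ for some $\eta>0$ depending only on $\delta$. Lemma A.3 completes the proof. $\blacksquare$

Call a sequence of encoders $(\nu_d)$ *universally optimal* if the following holds for all $\rho,\ell_f,M,\varepsilon>0$ and all sufficiently large $d$: on every problem where some encoder has an $(M,\gamma)$ guarantee, $\Gamma(\nu_d)\ge\gamma-\varepsilon$. Theorems III.1 and III.2 together answer our question.

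**Corollary III.1.** *A sequence $(\nu_d)$ is universally optimal if and only if $\sigma(\nu_d)\to0$. In particular, spherical, Rademacher, and $p$-sparse sign directions with $p\to\infty$ are universally optimal. Coordinate directions, and $p$-sparse sign directions with bounded $p$, are not.*

### E. Sharper Bounds When $m_f>1$

The condition $m_f>1$ can be arranged by scaling the costs. It removes the prefactor from Theorem III.1 and also yields a statement with no loss.

**Theorem III.3.** *Let Assumption 1 hold with $m_f>1$.*

*(a) Any two encoders satisfy $\Gamma(\nu')\ge\Gamma(\nu)-c\,\sigma(\nu')$.*

*(b) Fix any network, $d$ and $\tau$. Consider any class of such costs that is closed under common orthogonal changes of variables. Spherical directions maximize the worst-case value of $\Gamma$ over this class among all encoders.*

*Proof.* The Schur complement of $J$ is $H-I\succ0$, so $J\succ0$. Pass to the coordinates $J^{-1/2}\zeta$. By (8), $A_0$ and every $A_u$ become symmetric, and $C_0$ becomes $B_0^\top$. In these coordinates $\|A_0\|\le\ell_f$, and $\|B_0\|=1$ because $C_0B_0=I$. Hence Lemma A.1 still applies.

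On the invariant subspace $J^{-1/2}\mathcal X$, the operators $\mathcal T_\nu$ and $\mathcal G_\nu$ are now self-adjoint, and $\mathcal B=\mathcal C^*/\rho$. By (6),

$$\mathcal G_{\nu'}\preceq\mathcal G_0+\frac{\sigma(\nu')}\rho\mathcal I\preceq\mathcal G_\nu+\frac{\sigma(\nu')}\rho\mathcal I .$$

Since $r(\nu)=\lambda_{\max}(\mathcal T_\nu)$, (5) and (7) give $r(\nu')\le r(\nu)+c\tau\sigma(\nu')$. Together with $r(\nu)\ge\frac12$, this proves (a).

The function $\lambda_{\max}(\mathcal T_\nu)$ is convex in $\nu$, and the spherical law is the Haar average of the rotated copies of any encoder. So on each problem, some rotated copy of $\nu$ is no faster than spherical directions. Rotating the encoder is equivalent to applying the inverse rotation to all costs, which proves (b). $\blacksquare$

### F. Reversal for Almost-Sure Rates

Consider distributed averaging, where $H_i=I$. Assume $\lambda_2\le1$, so that the network limits the rate. With full-vector exchange, the squared error then decays at rate $2\lambda_2$.

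**Theorem III.4.** *Let $H_i=I$ and $\lambda_2\le1$, and put $\gamma_\rho=(1-e^{-2\rho\lambda_2})/\rho<2\lambda_2$. For every $d$, $\rho$ and encoder $\nu$,*

$$\gamma_\rho\le\Gamma(\nu)\le\Lambda(\nu)\le\min\big\{2\lambda_2,\ \gamma_\rho+4\lambda_2\sigma(\nu)\big\}.$$

*Moreover, $\Lambda(\nu)=2\lambda_2$ if and only if $u$ is, up to sign, uniform on an orthonormal basis.*

*Proof.* The variable $q=\tilde x+\tilde v$ satisfies $\dot q=-q$, and the average error decays as $e^{-t}$. In the mode with eigenvalue $\lambda$,

$$\dot{\tilde x}=-d\lambda\,u_ku_k^\top\tilde x-q.\tag{16}$$

Put $a=1-e^{-2\rho\lambda_2}$. By (16), isotropy and Minkowski's inequality, the root mean square $R_k$ of $\tilde x(t_k)$ obeys
$$R_{k+1}\le(1-a/d)^{1/2}R_k+\tau e^{-t_k}\|q(0)\|.$$
Hence $\Gamma\ge\min\{2,a/\rho\}=\gamma_\rho$.

For the upper bounds, take $\lambda=\lambda_2$ and $q(0)=0$. One interval multiplies $\|\tilde x\|^2$ by $1-ay$, where $y=(u^\top e)^2$ and $e=\tilde x/\|\tilde x\|$. Define $\psi(e)=-\mathbb E\log(1-ay)$. The strong law for bounded martingale differences gives $\Lambda\le\tau^{-1}\max_e\psi(e)$. The maximum may be restricted to unit vectors in any nonzero subspace that is almost surely invariant.

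The power series of the logarithm gives, for $y\in[0,1]$,

$$-\log(1-ay)\le2\rho\lambda_2\,y,\qquad-\log(1-ay)\le ay+2\rho\lambda_2\,y^2.\tag{17}$$

Also $\mathbb Ey=1/d$, and $\mathbb Ey^2\le(1/d+\sigma)/d\le2\sigma/d$ by (5) and (6). Both upper bounds follow.

The first inequality in (17) is strict unless $y\in\{0,1\}$. Thus $\psi(e)=2\tau\lambda_2$ only if $e$ is an *axis*, meaning that almost surely $u=\pm e$ or $u\perp e$. For an axis, $\mathbb P(u=\pm e)=1/d$, so any two axes are parallel or orthogonal. If the axes do not span $\mathbb R^d$, their orthogonal complement is almost surely invariant. On its unit sphere, compactness gives $\max\psi<2\tau\lambda_2$, and so $\Lambda<2\lambda_2$.

If the axes span $\mathbb R^d$, then $u$ is uniform on an orthonormal basis up to sign. Almost surely, the time spent on each axis during $[s,t]$ is $(t-s)/d+o(t)$, uniformly in $0\le s\le t$. Variation of constants in (16) gives $\|\tilde x(t)\|\le e^{-\min\{\lambda,1\}t+o(t)}\|\zeta(0)\|$ in each mode. Hence $\Lambda=2\lambda_2$. $\blacksquare$

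It follows that no sequence of encoders is optimal in both senses. Universal optimality forces $\sigma\to0$, and the almost-sure averaging rate then tends to the lower bound $\gamma_\rho$.

## IV. Numerical Example

We evaluate the formulas on the network of [1]. It has $20$ agents on a cycle, with links of weight $1/8$ at distances one and three, so $\lambda_2\approx0.1153$ and $\lambda_N=1$. We use a common diagonal Hessian with curvature $1.3$ on a fraction $49/64$ of the coordinates and $0.315625$ on the rest. Apart from one coordinate, this is the curvature profile of the logistic example in [1] at its optimizer. The values below come from closed forms and describe large $d$. They are not simulations at $d=64$.

The loop gain is $\max_j\phi_j$ for coordinate directions and $\bar\phi$ for perfect mixing. Both increase with $\lambda$, so we evaluate them at $\lambda_N$. The last two rows give almost-sure rates for averaging on the same network.

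| $\rho=d\tau$ | 1 | 2 | 3 | 4 | 8 |
|---|---|---|---|---|---|
| loop gain, coordinate | 0.544 | 0.828 | 0.989 | 1.090 | 1.276 |
| loop gain, mixing | 0.332 | 0.468 | 0.528 | 0.558 | 0.601 |
| averaging $\Lambda$, coordinate | 0.231 | 0.231 | 0.231 | 0.231 | 0.231 |
| averaging $\Lambda$, mixing | 0.206 | 0.185 | 0.166 | 0.151 | 0.105 |

By Lemma A.3, coordinate directions diverge in mean square at $\rho=4$ once $d$ is large. In contrast, $\phi_j\le\frac12\max\{1,1/h_j\}$ gives $\bar\phi<0.76$ for every $\rho$. Spherical and Rademacher directions therefore converge for every fixed $\rho$ and all large $d$.

The experiment of [1] in which coordinate directions win does not conflict with Theorem III.1. There, all weakly curved coordinates start exactly at equilibrium, and coordinate directions never disturb them. The rate $\Gamma$ accounts for all initial errors.

## V. Conclusions

Encoders with equal variance can have very different rates, and a single fourth-moment coefficient separates them. Its decay to zero is necessary and sufficient for universal mean-square optimality, so mixing a slowly growing number of coordinates is enough. The same condition gives the worst almost-sure rate in averaging, where orthonormal bases alone match full-vector exchange.

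We have not determined whether the exponent $1/3$ in Theorem III.1 is sharp, or whether the dependence on $M$ can be removed for spherical directions when $m_f\le1$. The best almost-sure encoder for general costs also remains open, as does the case of directed networks, where the impulse response need not be symmetric.

## Appendix: Auxiliary Results

**Lemma A.1** (One-interval expansion). *For every encoder, $\|\mathcal T_\nu-\mathcal I-\tau\mathcal G_\nu\|_j\le c\tau^2$ for $j=1,2$. The constant depends only on $\rho$ and on bounds for $\|A_0\|$, $\|B_0\|$ and $\|C_0\|$.*

*Proof.* Let $P_1,\dots,P_n$, with $n\ge1$, be random orthogonal projections, each with mean $I/d$. They may be arbitrarily dependent. For deterministic matrices $D_i$,

$$\big\|\mathbb E[D_0P_1D_1\cdots P_nD_n]\big\|\le\frac1d\prod\nolimits_i\|D_i\|.\tag{A.1}$$

This is immediate for $n=1$. For $n\ge2$, test against vectors $x,y$ and bound the middle factors by their norms. Then apply the Cauchy–Schwarz inequality to $\mathbb E[\|P_1D_0^\top x\|\,\|P_nD_ny\|]$. We call the product inside the expectation a *word* and $\prod_i\|D_i\|$ its *weight*.

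Since $C_0B_0=I$, the coupling term alone has the propagator

$$U(t)=I-B_0\big((I_N-e^{-tdL})\otimes I_d\big)\Pi C_0,\qquad U(\tau)=I-B\Pi C .$$

Iterated variation of constants writes $\Phi_u$ as a sum over $n\ge0$. Its $n$th term integrates $U(s_0)A_0U(s_1)\cdots A_0U(s_n)$ over the simplex $\sum s_i=\tau$, of measure $\tau^n/n!$. Expand each $U$ into its two terms. The terms without $\Pi$ sum to $e^{\tau A_0}$, so

$$\Phi_u=e^{\tau A_0}-B\Pi C+R_u.\tag{A.2}$$

Here $R_u$ is a sum of integrals of words in $\Pi$. Using $\tau\le\rho$, their total weight is at most

$$\sum_{n\ge1}\frac{(\tau\|A_0\|)^n}{n!}\big(1+\|B_0\|\|C_0\|\big)^{n+1}\le c\tau .$$

Since $\mathbb E\Pi=I/d$ and $1/d=\tau/\rho$, the first two terms of (A.2) contribute $\mathcal I+\tau\mathcal G_\nu+O(\tau^2)$ to $\mathcal T_\nu$ in both norms. All other contributions contain $R_u$, and we bound them in each norm.

- For $\|\cdot\|_2$, view them as terms of $\mathbb E[\Phi_u\otimes\Phi_u]$. They are words in $\Pi\otimes I$ and $I\otimes\Pi$, of total weight at most $c\tau$.
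- For $\|\cdot\|_1$, use duality and view them as terms of $\mathbb E[\Phi_u^\top Q\Phi_u]$ with $\|Q\|\le1$. They are words in $\Pi$, again of total weight at most $c\tau$.

In either case (A.1) bounds their sum by $c\tau/d\le c\tau^2$. $\blacksquare$

**Lemma A.2** (Range of the rate). *Every encoder satisfies $r(\nu)\ge1-1/d$ and $-c\le\Gamma(\nu)\le2/\rho$.*

*Proof.* The vector $(I-\Pi)\tilde v$ is constant on each holding interval. Thus $\mathbb E\|\tilde v(t_{k+1})\|^2\ge(1-1/d)\,\mathbb E\|\tilde v(t_k)\|^2$, which gives $r(\nu)\ge1-1/d$ and $\Gamma(\nu)\le2/\rho$. Lemma A.1 gives $r(\nu)\le1+c\tau$, and so $\Gamma(\nu)\ge-c$. $\blacksquare$

**Lemma A.3** (Stability of one mode). *Consider a mode with $m_fI\preceq H_0\preceq\ell_fI$ and $\lambda>0$. In an eigenbasis of $H_0$, the operator $\mathcal K_s$ at $s=0$ acts on diagonal matrices through the multipliers (14). Moreover, for each $\eta>0$ there are $d_0,M,\gamma>0$, depending only on $m_f,\ell_f,\rho,\lambda,\eta$, such that for $d\ge d_0$:*

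*(i) If $\bar\phi\le1-\eta$, spherical and Rademacher directions have an $(M,\gamma)$ guarantee on this mode.*

*(ii) If $\lambda_{\max}(\mathcal M_\nu(0))\ge1+\eta$, then $\Gamma(\nu)<0$.*

*Proof.* Implied constants may depend on the listed parameters. The matrix $\bar A$ is an orthogonal direct sum of the blocks
$$\begin{bmatrix}-h_j-\kappa&-1\\ \kappa&0\end{bmatrix},$$
which lie in a compact set of Hurwitz matrices. Hence $\int_0^\infty\|e^{t\bar A}\|^2dt=O(1)$, and $\|\mathcal R_s\|_2=O(1)$ uniformly in $s\ge0$.

Along the $j$th block, with state $(x,v)$, we have $\frac d{dt}(x^2+v^2/\kappa)=-2(h_j+\kappa)x^2$. Integrating from the initial state $(1,-1)$ gives

$$\frac1\rho\int_0^\infty G_{jj}(t)^2dt=\frac{\theta^2}\rho\cdot\frac{1+1/\kappa}{2(h_j+\kappa)}=\phi_j .$$

Since $G(t)$ is diagonal, this proves the first statement.

(i) Let
$$Q=\int_0^\infty e^{t\bar A^\top}(C^\top C+\varepsilon I)e^{t\bar A}dt.$$
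Then $Y=\mathcal B^*(Q)\succeq0$ has eigenvalues $\phi_j+O(\varepsilon)$. For both encoders, the table in Section III-A gives $\mathcal S_\nu(Y)\preceq d^{-1}(\operatorname{tr}Y+2\|Y\|)I$. This is at most $I$ for a fixed small $\varepsilon$ and all large $d$. Therefore

$$\mathcal G_\nu^*(Q)=-C^\top C-\varepsilon I+C^\top\mathcal S_\nu(Y)C\preceq-\varepsilon I .$$

By Lemma A.1, $\mathcal T_\nu^*(Q)\preceq Q-\frac12\tau\varepsilon I$ for large $d$. The eigenvalues of $Q$ lie in a fixed compact subset of $(0,\infty)$, so iteration gives the guarantee.

(ii) Put
$$\mathcal A'=(\mathcal T_\nu-\mathcal I)/\tau-\mathcal B\mathcal S_\nu\mathcal C,\qquad\mathcal K'_s=\mathcal C(s-\mathcal A')^{-1}\mathcal B.$$
Lemma A.1 gives $\|\mathcal A'-\mathcal A\|_2=O(1/d)$. For large $d$, the operator $\mathcal K_s'$ is therefore defined for all $s\ge0$, and $\|\mathcal K_s'-\mathcal K_s\|_2=O(1/d)$.

Let $\mathcal J(X)=JXJ$. By (8), $\Phi_uJ$ is symmetric, so $\mathcal T_\nu\mathcal J$ is self-adjoint. Also $\mathcal B=\mathcal J\mathcal C^*/\rho$. It follows in turn that $\mathcal A'\mathcal J$, $(s-\mathcal A')^{-1}\mathcal J$ and $\mathcal K'_s$ are self-adjoint.

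For large $d$, the largest eigenvalue of $\mathcal S_\nu^{1/2}\mathcal K'_s\mathcal S_\nu^{1/2}$ exceeds one at $s=0$. It is continuous and tends to zero as $s\to\infty$, so it equals one at some $s>0$. That $s$ is an eigenvalue of $\mathcal A'+\mathcal B\mathcal S_\nu\mathcal C=(\mathcal T_\nu-\mathcal I)/\tau$. Hence $r(\nu)\ge1+\tau s>1$. $\blacksquare$
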